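# Winner Lists: Optimal Hash-free Probing Orders for Maximum Inner Product Search (MIPS)

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-range partition speeds up LSH based MIPS by probing along a sorted list that is prepared once and sees the query only through a short hash signature. We ask what such a list can achieve with no signature at all. We prove that for every dataset of $n$ items and every centered log-concave query distribution, some fixed order attains a fraction $c$ of the expected maximum inner product within $\lceil e^{1-c}n^c\rceil$ probes. For Gaussian queries, $n^{c^2+o(1)}$ probes suffice. The bounds involve neither the dimension nor the norms, and in their exact form both are optimal up to a factor $e$. Storing the answers to sampled queries attains the same exponents and also gives guarantees for individual queries. For Gaussian queries in high dimension, we show that neither hashing the query nor choosing inner products adaptively can improve the exponent.

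## 1 Introduction

Let $\mathcal S\subset\mathbb R^d$ be a dataset of $n$ items. Given a query $q$, maximum inner product search (MIPS) asks for the *winner*
$$x^\star(q)=\arg\max_{x\in\mathcal S}q^\top x,$$
with ties resolved by a fixed order. In recommendation, for example, $q$ is a user embedding, and an item that scores a fraction $c$ of the maximum is usually acceptable.

The standard sub-linear algorithms use locality sensitive hashing (LSH) (Shrivastava and Li, 2014; Neyshabur and Srebro, 2015). They divide the items by the largest norm $M$, and their query time approaches linear scan when the target inner product is small compared with $M$. Yan et al. (2018a,b) weaken this dependence by norm-range partition. Each range of norms gets its own normalization factor, and the buckets of all ranges are probed along a list sorted in advance. The query enters through its hash signature, which has as few as 11 bits in their experiments.

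Yan et al. (2018b) call the partition a catalyst for hashing. If the signature is removed, what remains is a single order of the items, of which every query probes the first $k$. *How good is the best such order, and how much does hashing add to it?*

Little can be expected for adversarial queries. Under the Strong Exponential Time Hypothesis, no index with polynomial preprocessing gives a constant approximation in time $n^{1-\Omega(1)}$, even in dimension $n^{o(1)}$ (Abboud et al., 2017). We therefore keep the dataset arbitrary and draw the query from a distribution $\mu$ with mean zero. Sorting by norm can fail even then. If $n-1$ items lie very close to a unit vector $x$ and the last item is $-x/2$, the best of the first $n-1$ probes has expected score close to zero.

We show that ordering items by how often they win works for every dataset. Let $W$ be the expected maximum inner product. We need $n^{\rho+o(1)}$ probes, with $\rho$ given in Table 1.

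| Guarantee | Gaussian $\mu$ | Log-concave $\mu$ |
|---|---|---|
| Expected inner product at least $cW$ | $c^2$ | $c$ |
| Unsigned $(S,c)$-MIPS | $c^2$ | $c$ (symmetric $\mu$) |
| Signed $(S,c)$-MIPS, with $\varepsilon=(1-c)S/W$ | $(1-\varepsilon)_+^2$ | at most $1/(1+\varepsilon)$ |

*Table 1: Exponents of hash-free probing. $(S,c)$-MIPS is defined in Section 2.*

Every entry except the bottom right one is optimal among fixed lists. In the first row we determine the worst-case number of probes up to a factor $e$. The Gaussian column remains optimal for two much larger classes of algorithms. One consists of all algorithms that read the query through adaptively chosen inner products. The other consists of schemes that hash the query, independently of the data, into $e^{o(d)}$ buckets with arbitrary contents, where $d=\omega(\log n)$. In this sense hashing adds nothing to the worst-case exponent.

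**Notations.** For a nonempty $A\subseteq\mathcal S$, write
$$h_A(q)=\max_{x\in A}q^\top x,\qquad W(A)=\mathbb E\,h_A(q),\qquad p(x,A)=\mathbb P\left[q^\top x>h_A(q)\right].$$
Thus $W=W(\mathcal S)$, and $W(A)\ge0$ because $\mathbb Eq=0$. We write $W_\nu$ and $p_\nu$ when the query has another distribution $\nu$, and set $p_\nu(x,\emptyset)=1$. Throughout, $n\ge3$, $W>0$, $0<c<1$ and $t_+=\max(t,0)$.

## 2 Existing Methods and Query Models

We use the usual threshold form of approximate MIPS, with the query included in the randomness.

**Definition 1** ($(S,c)$-MIPS). Let $S>0$ and $0<\delta<1$. An algorithm *fails* on $q$ if some item has $q^\top x\ge S$ but the returned item has $q^\top x<cS$. It solves signed $(S,c)$-MIPS if it fails with probability at most $\delta$, over $q\sim\mu$ and its own randomness. The unsigned problem uses $|q^\top x|$ in place of $q^\top x$.

### 2.1 LSH and Norm-range Partition

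Let $s=S/(M\Vert q\Vert)$. The Cross-LSH of Yan et al. (2018b), and the data-dependent hashing of Andoni and Razenshteyn (2015) as applied by Ahle et al. (2016), have query exponents
$$\frac{(1+cs)(1-s)}{(1+s)(1-cs)}\qquad\text{and}\qquad\frac{1-s}{1+(1-2c)s}.$$
The second is the smaller, and it exceeds $c^2$ whenever $s\le1/2$.

Norm-range partition replaces $M$ by the largest norm in each range. However, if the direction of $q$ is uniform, then with probability at least $1-1/n$ no item has cosine above $2\sqrt{(\ln n)/d}$ with $q$. This bounds $s$ in every range that contains an item of score $S$, so both exponents tend to 1 as $d/\ln n$ grows. The LSH guarantees hold for every query, whereas ours need a random one.

### 2.2 Subset Selection

The function $W(A)$ is submodular, so greedy selection comes within a constant factor of the best $k$-subset (Nemhauser et al., 1978). Drygala et al. (2024) study this objective for implicitly given solution sets. These results do not say how the best $k$-subset compares with the whole dataset.

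For Gaussian queries, Klartag and Mendelson (2005) find small subsets with additive error $O(W)$. De et al. (2024) and Nadimpalli (2026) approximate $h_{\mathcal S}$ to within $\varepsilon W$ using a number of items that depends only on $\varepsilon$. They add a constant shift to each score, so they estimate the maximum without finding an item that attains it. De et al. also observe, using orthonormal items, that constant size is impossible without shifts. Theorems 1 and 2 determine the size needed without shifts and extend the answer to all log-concave distributions.

### 2.3 Query Models

We treat two models together. Each has a reference variable $Z$ of mean zero.

- **Gaussian:** $\mu=N(0,\Sigma)$ for any $\Sigma$, and $Z\sim N(0,1)$. Put $I=\mathbb R$.
- **Log-concave:** $\mu$ is any centered log-concave distribution, and $Z+1$ is standard exponential. Put $I=(-1,\infty)$.

Let $G(z)=\mathbb P[Z>z]$, a decreasing bijection from $I$ to $(0,1)$. Both $\ln G$ and $\ln(1-G)$ are concave on $I$. For $t>1$ let $z(t)=G^{-1}(1/t)$. Then $z(t)\sim\sqrt{2\ln t}$ in the Gaussian model and $z(t)=\ln t-1$ in the log-concave model.

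We use the following property. Let $K_0,K_1,K$ be convex Borel sets with $(1-\theta)K_0+\theta K_1\subseteq K$, where $0\le\theta\le1$. For $z_0,z_1\in I$,
$$\mu(K_0)\ge G(z_0),\quad \mu(K_1)\ge G(z_1)\quad\Longrightarrow\quad\mu(K)\ge G\big((1-\theta)z_0+\theta z_1\big).\tag{1}$$
In the log-concave model this is the inequality $\mu(K)\ge\mu(K_0)^{1-\theta}\mu(K_1)^\theta$ (Prékopa, 1971; Borell, 1974). In the Gaussian model it is the inequality of Ehrhard (1983), which passes to any $\Sigma$ by taking preimages under a linear map.

## 3 The Elimination Order

Algorithm 1 builds the order from the back by repeatedly removing the item that wins least often. This is instant-runoff voting with queries as voters. Zeighami and Wong (2019) use a related backward elimination for regret minimization in databases.

> **Algorithm 1** Elimination Order: Index Building
>
> **Input:** dataset $\mathcal S$, distribution $\mu$. **Output:** an order $x_1,\dots,x_n$.
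> 1. Set $A_n=\mathcal S$.
> 2. For $j=n,\dots,2$, let $x_j\in A_j$ minimize $p(x,A_j\setminus\{x\})$, and set $A_{j-1}=A_j\setminus\{x_j\}$.
> 3. Let $x_1$ be the remaining item.

A query with a budget of $k$ probes returns the best item of $A_k=\{x_1,\dots,x_k\}$. The analysis rests on the fact that an item that rarely beats a list also cannot beat it by much.

**Lemma 1.** *Let $a>0$ and $p(x,A)\le G(a)$. Then $(q^\top x-h_A(q))_+$ is stochastically dominated by $W(A)\,(Z/a-1)_+$. In particular, for $0<\lambda<1$,*
$$\mathbb E\,(q^\top x-h_A(q))_+\le\frac{W(A)}{a}\,\mathbb E(Z-a)_+,\tag{2}$$
$$\mathbb P\left[q^\top x-h_A(q)>(1/\lambda-1)W(A)\right]\le G(a/\lambda).\tag{3}$$

The proof is in the supplementary material. Intuitively, $x$ trails the list by $W(A)$ on average, and its margin is distributed as a concave increasing function of $Z$. If the margin has not passed zero at $Z=a$, it cannot rise steeply above zero afterwards. The list's own value $W(A)$ therefore sets the scale, and no normalization factor is needed.

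Define
$$k^\star=\frac1{G(c\,z(n))}=\begin{cases}e^{1-c}\,n^c&\text{(log-concave)},\\[2pt](c+o(1))\,n^{c^2}(4\pi\ln n)^{(1-c^2)/2}&\text{(Gaussian)}.\end{cases}$$
The second expression follows from $G(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$.

**Theorem 1.** *In either model, for every dataset and all $3\le k\le n$,*
$$W(A_k)\ge\frac{z(k)}{z(n)}\,W.$$
*In particular, $\lceil k^\star\rceil$ probes attain expected inner product at least $cW$.*

*Proof.* Fix $j\ge4$ and put $a=z(j)$ and $\Delta=z(j)-z(j-1)$. Note that $z(j-1)>0$. At most one item of $A_j$ can strictly beat all the others, so $p(x_j,A_{j-1})\le1/j=G(a)$.

The convex function $-\ln G$ increases by $\ln\frac j{j-1}\ge\frac1j$ on $[a-\Delta,a]$. Hence $G(a+t)\le j^{-1}e^{-t/(j\Delta)}$ for $t\ge0$, and integration gives $\mathbb E(Z-a)_+\le\Delta$.

Since $h_{A_j}(q)=h_{A_{j-1}}(q)+(q^\top x_j-h_{A_{j-1}}(q))_+$, inequality (2) gives
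$$W(A_j)\le W(A_{j-1})\left(1+\frac{\Delta}{z(j)}\right)\le W(A_{j-1})\,\frac{z(j)}{z(j-1)}.$$
Chaining these bounds over $j=k+1,\dots,n$ proves the first claim. The second follows because $2<k^\star<n$ and $z(k^\star)=c\,z(n)$. ∎

For example, with Gaussian queries, any million items contain 115 that attain $W/2$, and about 14,000 that attain $0.8W$. The next theorem shows that little is lost in the argument.

**Theorem 2.** *In either model, there are a dataset of $n$ items and a query distribution for which $W(A)\ge cW$ implies $|A|\ge k^\star/e$.*

*Proof.* Take the standard basis of $\mathbb R^n$, and let the coordinates of $q$ be independent copies of $Z$. Every $k$-subset has value $m_k=\mathbb EY_k$, where $Y_k$ is the maximum of $k$ copies of $Z$.

The variable $-\ln G(Y_k)$ is the maximum of $k$ standard exponentials. The variable $-\ln(1-G(Y_n))$ is the minimum of $n$ standard exponentials. By Jensen's inequality,
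$$-\ln G(m_k)\le\sum_{i\le k}\frac1i\le1+\ln k,\qquad\ln\big(1-G(m_n)\big)\ge-\frac1n.$$
The second bound gives $G(m_n)\le1/n$, that is, $m_n\ge z(n)$. If $m_k\ge cm_n$, then $1/(ek)\le G(m_k)\le G(cz(n))=1/k^\star$. ∎

## 4 Winner Sampling

Algorithm 1 uses exact winning probabilities and controls only the average. In this section we build a list from sampled queries and prove guarantees for individual queries. We then discuss its cost and its assumptions.

### 4.1 The Winner Sampling Technique

> **Algorithm 2** Winner Sampling
>
> **Index building:** draw $q_1,\dots,q_k$ independently from $\mu$, compute $X_i=x^\star(q_i)$ by linear scan, and store $A=\{X_1,\dots,X_k\}$.
>
> **Query processing:** return the item of $A$ with the largest inner product.

For unsigned search, we build $A$ on $\mathcal S\cup-\mathcal S$ and scan $A\cup-A$. This still takes $k$ inner products.

The procedure itself is not new. Zhou et al. (2025) use it to select representative actions for families of bandits, and bound its regret through partitions of the action set. A similar popularity list serves as an experimental baseline in *Learning Where to Store* (2027). Our contribution is its exponent on arbitrary data. We start with a leave-one-out bound in the style of Gärtner and Welzl (2001).

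**Lemma 2.** *Let $X_0=x^\star(q)$ for a fresh query $q$. For every fixed $U\subseteq\mathcal S$, distribution $\nu$ and $\beta>0$,*
$$\mathbb P\left[X_0\in U,\ p_\nu(X_0,A\cap U)\ge\beta\right]\le\frac1{(k+1)\beta}.$$

*Proof.* Draw $y\sim\nu$ independently. For $0\le i\le k$, consider the event that $X_i\in U$ and $y^\top X_i>y^\top X_j$ for every $j\ne i$ with $X_j\in U$. These $k+1$ events are disjoint and equally likely. The event for $i=0$ has probability $\mathbb E[\mathbf 1_{X_0\in U}\,p_\nu(X_0,A\cap U)]$, which is therefore at most $1/(k+1)$. Apply Markov's inequality. ∎

**Lemma 3.** *Let $0<\lambda<1$, $a=\lambda z(2n/\delta)$ and $k\ge2/(\delta G(a))$. With probability at least $1-\delta$,*
$$h_{\mathcal S}(q)-h_A(q)\le(1/\lambda-1)\,W(A).$$

*Proof.* By Lemma 2, $p(X_0,A)<G(a)$ except with probability $\delta/2$. Now condition on $A$ and apply (3) to every item $x$ with $p(x,A)<G(a)$. Except with probability $nG(a/\lambda)=\delta/2$, all these items satisfy $q^\top x-h_A(q)\le(1/\lambda-1)W(A)$. Take $x=X_0$. ∎

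**Theorem 3.** *Let $\varepsilon=(1-c)S/W$. On every dataset, Algorithm 2 solves:*

*(a) unsigned $(S,c)$-MIPS with $k=\lceil8n^c/\delta^2\rceil$ for symmetric log-concave $\mu$, and with $k=n^{c^2+o(1)}$ for Gaussian $\mu$;*

*(b) signed $(S,c)$-MIPS with $k=\lceil6n^{1/(1+\varepsilon)}/\delta^2\rceil$ for log-concave $\mu$;*

*(c) signed $(S,c)$-MIPS with $k=n^{(1-\varepsilon)_+^2+o(1)}$ for Gaussian $\mu$.*

*The $o(1)$ terms are for fixed $c,\delta$ in (a) and fixed $\varepsilon,\delta$ in (c). They are uniform over datasets, dimensions and covariances.*

*Proof.* (a) Put $a=(1-c)z(4/\delta)+c\,z(4n/\delta)$ and take $k\ge2/(\delta G(a))$. This threshold equals $8n^c/\delta^2$ in the log-concave model and $n^{c^2+o(1)}$ in the Gaussian model. By Lemma 2, $p(X_0,A)\ge G(a)$ has probability at most $\delta/2$. It remains to show, for each fixed $A$, that failure with $p(X_0,A)<G(a)$ has probability at most $\delta/2$.

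Every failing query lies in the symmetric convex set
$$K=\{q:|q^\top y|<cS\text{ for all }y\in A\}.$$
We may therefore assume $\mu(K)\ge\delta/2$. Fix $x\in\mathcal S\cup-\mathcal S$ with $p(x,A)<G(a)$, and let $K_t=K\cap\{q:q^\top x\ge t\}$. By symmetry, $\mu(K_0)\ge\delta/4$. Also $(1-c)K_0+cK_S\subseteq K_{cS}$, and $x$ strictly beats $A$ on $K_{cS}$.

If $\mu(K_S)\ge\delta/(4n)$, then (1) would give $p(x,A)\ge\mu(K_{cS})\ge G(a)$, a contradiction. Hence $\mu(K_S)<\delta/(4n)$. A failing query with winner $x$ lies in $K_S$, so summing over at most $2n$ items gives the bound $\delta/2$.

(b) Failure implies $h_{\mathcal S}(q)-h_A(q)>\varepsilon W\ge\varepsilon W(A)$. Apply Lemma 3 with $\lambda=1/(1+\varepsilon)$, for which $1/G(a)=e^{1-\lambda}(2n/\delta)^\lambda\le en^\lambda/\delta$.

Part (c) is proved in the supplementary material. ∎

Thus the average of the maximum inner product, $W$, takes the role that the maximum norm $M$ has in LSH. Sampling also recovers the exponents of Theorem 1.

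**Corollary 1.** *For fixed $c$ and large $n$, Algorithm 2 achieves $\mathbb E\,W(A)\ge cW$ with $k=k^\star(\ln n)^{O(1)}$.*

*Proof.* For items $x,y$, the variable $Y=q^\top(x-y)$ is centered and log-concave, with $\mathbb E|Y|=2W(\{x,y\})\le2W$. By Borell (1974), $(\mathbb E|Y|^r)^{1/r}=O(r\,\mathbb E|Y|)$ for $r\ge1$. The loss $R=h_{\mathcal S}(q)-h_A(q)$ is at most the largest of these $n^2$ variables. Taking $r=2\ln n$ gives $(\mathbb ER^2)^{1/2}\le CW\ln n$ for an absolute constant $C$.

Apply Lemma 3 with $\delta=(\ln n)^{-4}$ and $\lambda=c/(1-C/\ln n)$, and use Cauchy–Schwarz on the exceptional event:
$$W-\mathbb EW(A)=\mathbb ER\le(1/\lambda-1)\,\mathbb EW(A)+CW/\ln n.$$
This rearranges to $\mathbb EW(A)\ge cW$. The bound on $k$ follows from $\lambda=c+O(1/\ln n)$. ∎

### 4.2 Practical Considerations

Algorithm 2 builds its index in time $O(knd)$. Space and query time are $O(kd)$, so the index is smaller than the dataset. Listing the winners by first appearance gives one order for all $S$ and $c$. The constants hidden in Theorem 3(c) are very large, and that part serves only to identify the exponent.

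Multiplying the query by an independent positive scalar of finite mean rescales every $W(A)$ equally. The Gaussian bound of Theorem 1 therefore also holds for queries uniform on the unit sphere. If $\mathbb Eq\ne0$, let $B=\min_{x\in\mathcal S}\mathbb E\,q^\top x$. The proofs of Lemma 1 and Theorem 1 then hold with each $W(A)$ replaced by $W(A)-B$.

Some assumption on $\mu$ is necessary. If the items are the basis vectors $e_i$ and $q$ is uniform on $\{\pm e_i\}$, any $k\ge2$ items attain only $(k/n)W$. Also, our guarantees concern the score of the returned item. They do not concern exact recall, which is $k/n$ on the instance of Theorem 2.

## 5 Lower Bounds

Theorem 2 settles the first row of Table 1 for fixed lists. For the log-concave entry of the second row, take the items $e_i$, independent standard Laplace coordinates, and $S=\ln n$. Some $|q_i|$ reaches $S$ with probability at least $1-1/e$. A list of $k$ items reaches $cS$ with probability at most $kn^{-c}$. Hence $k=\Omega(n^c)$ when $\delta\le1/2$.

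We now let the probes depend on the query. In the rest of this section, $q$ is standard Gaussian and $t_n=\sqrt{2\ln n}$.

The first bound charges one unit for each inner product with $q$, whether it is taken with an item, a hash direction or a cluster center. Preprocessing and space are unlimited. The model is that of adaptive sensing (Arias-Castro et al., 2013).

**Theorem 4.** *Let the items be $e_1,\dots,e_n\in\mathbb R^n$. Suppose an algorithm accesses $q$ only through $m$ inner products with adaptively chosen vectors, and returns $e_J$. For $t\ge2$,*
$$\mathbb P\left[|q_J|\ge t\right]\le2(m+1)\,t^2e^{-t^2/2}.$$

*Proof.* Fix the algorithm's randomness, and add $e_J$ as a last measurement. By Gram–Schmidt, we may assume the measurement vectors $v_1,\dots,v_{m+1}$ are orthogonal, each of norm 1 or 0. Given the past, $q^\top v_j\sim N(0,\Vert v_j\Vert^2)$. Let $Y=\sum_j(q^\top v_j)v_j$ be the projection of $q$ on their span, so that $Y_J=q_J$.

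Put $\tau_i=\sum_jv_{j,i}^2$. Then $\tau_i\le1$ and $\sum_i\tau_i\le m+1$. The $j$-th increment of $Y_i$ is conditionally $N(0,v_{j,i}^2)$, so $\mathbb E\exp(\pm tY_i-t^2\tau_i/2)=1$. Therefore
$$e^{-t^2/2}\,\mathbb E[\cosh(tY_i)-1]\le\mathbb E\left[(\cosh(tY_i)-1)e^{-t^2\tau_i/2}\right]=\mathbb E\left[1-e^{-t^2\tau_i/2}\right]\le\frac{t^2}2\,\mathbb E\tau_i.$$
Sum over $i$ and apply Markov's inequality, using $\cosh(t^2)-1\ge e^{t^2}/4$. ∎

Theorem 4 uses $d=n$. For hashing, $d=\omega(\log n)$ is enough. A *bucket scheme* consists of measurable sets $B_1,\dots,B_m\subseteq\mathbb R^d$, chosen independently of the items, and lists $\mathcal L_1,\dots,\mathcal L_m\subseteq\mathcal S$. A query probes every list $\mathcal L_i$ with $q\in B_i$ and can return only a probed item. The cost is
$$T=\mathbb E\sum_{i:\,q\in B_i}(1+|\mathcal L_i|).$$

This is the list-of-points model of Andoni et al. (2017), except that the lists may depend on the whole dataset in any way. It includes multi-table LSH. It also includes every ranking determined by an $L$-bit signature: take $m=2^L$, and let each list hold the top-ranked items for one signature.

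**Theorem 5.** *Let the items be independent and uniform on the unit sphere of $\mathbb R^d$, and suppose $\ln(mn)=o(d)$. Fix $0<\rho<\lambda^2\le1$ with $\lambda>0$. For large $n$, a bucket scheme probes an item with $|q^\top x|\ge\lambda t_n$ with probability at most $1/n+2Tn^{-\rho}$.*

*Proof.* Fix the sets $B_i$, and let $H_x=\{q:q^\top x\ge\lambda t_n\}$. Choose $\xi>0$ with $\rho':=\lambda^2/(1+\xi)>\rho$, and an integer $r$ with $r(\rho'-\rho)\ge3$. The sets with $\mu(B_i)<1/(mn)$ have total measure at most $1/n$.

Consider any other $B_i$, and let $y$ be the sum of $r$ independent samples from $\mu(\cdot\mid B_i)$. For large $n$,
$$\mathbb P\left[\Vert y\Vert^2>(1+\xi)rd\right]\le(mn)^r\,\mathbb P\left[\chi_d^2>(1+\xi)d\right]\le n^{-r},$$
because the chi-square tail is $e^{-\Omega(d)}$.

If all $r$ samples lie in $H_x$, then $x^\top y\ge r\lambda t_n$. For fixed $y$ with $\Vert y\Vert^2\le(1+\xi)rd$, the spherical cap bound shows that a uniform $x$ satisfies this with probability at most
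$$\exp\left(-\frac{d\,(r\lambda t_n)^2}{2\Vert y\Vert^2}\right)\le n^{-r\rho'}.$$
Hence $\mathbb E_x\,\mu(H_x\mid B_i)^r\le2n^{-r\rho'}$. By Markov's inequality, each item has $\mu(H_x\mid B_i)>n^{-\rho}$ with probability at most $2n^{-3}$. However the list is chosen,
$$\mathbb E\sum_{x\in\mathcal L_i}\mu(H_x\mid B_i)\le n^{-\rho}\,\mathbb E|\mathcal L_i|+2n^{-2}\le n^{-\rho}\,(1+\mathbb E|\mathcal L_i|).$$
The same holds for $H_{-x}$. Multiply by $\mu(B_i)$ and sum over $i$. ∎

**Corollary 2.** *In the models of Theorems 4 and 5, no exponent in the Gaussian column of Table 1 can be lowered. For the signed problem, this means that every smaller exponent is ruled out for some fixed $\delta>0$.*

*Proof.* On both instances, $h_{\mathcal S}(q)/t_n\to1$ in probability. For the random instance, write each item as a normalized Gaussian vector. These $n$ vectors and $q$ all have norm $(1+o(1))\sqrt d$ with high probability, which reduces the claim to independent normal scores. Since $h_{\mathcal S}$ is 1-Lipschitz, Gaussian concentration also gives $W/t_n\to1$ in probability.

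Suppose the cost is $n^{\rho_0}$, and let $\sqrt{\rho_0}<\lambda\le1$. By Theorems 4 and 5, the returned item has $|q^\top x|\ge\lambda t_n$ with probability $o(1)$.

If $\rho_0<c^2$, choose $\lambda<c$. Since $\mathbb E\max_x(q^\top x)^2=O(t_n^2)$, the expected returned score is at most $(\lambda+o(1))t_n$. Moreover, unsigned search with $S=\lambda t_n/c$ fails with probability $1-o(1)$.

If $\rho_0<(1-\varepsilon)_+^2$, choose $\xi>0$ with $\lambda:=1-\varepsilon-2\xi>\sqrt{\rho_0}$. Append the coordinate $t_n$ to every item and an independent standard normal coordinate $q_0$ to the query. This adds $t_nq_0$ to all scores and leaves $W$ unchanged. Set $S=\varepsilon t_n/(1-c)$, so that $(1-c)S/W\to\varepsilon$. The event
$$\xi\le q_0+1-\frac{\varepsilon}{1-c}\le2\xi$$
has a fixed positive probability. On it, an item of score at least $S$ exists with probability $1-o(1)$, while a valid answer needs $q^\top x\ge\lambda t_n$ in the original coordinates. For each fixed $q_0$, the algorithm is an algorithm of the same kind on the original instance. Both lower bounds are affine in the cost, so averaging over $q_0$ shows that such an answer is found with probability $o(1)$. ∎

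## 6 Conclusion

We asked what remains of norm-range probing when the hash signature is removed. Ordering by norm can fail, but ordering by wins gives sub-linear approximate MIPS on every dataset, with exponent $c$ for log-concave queries and $c^2$ for Gaussian queries. These exponents do not depend on a normalization factor. In high dimension, signatures of $o(d)$ bits cannot improve the Gaussian one.

Two questions remain open. We do not know the optimal exponent for signed $(S,c)$-MIPS with log-concave queries. Our log-concave lower bounds also cover only fixed lists, so adaptive algorithms might do better there.

# Supplementary Material

## A Proof of Lemma 1

The argument is a relative of the centroid inequality of Grünbaum (1960). Concavity of the quantile map is a standard consequence of (1); see Paouris and Valettas (2018) for its use in the Gaussian case.

The margin $\phi(q)=q^\top x-h_A(q)$ is concave and continuous, with mean $-W(A)$. For $z\in I$ define
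$$\psi(z)=\max\{t:\mathbb P[\phi\ge t]\ge G(z)\}.$$
The maximum exists because $t\mapsto\mathbb P[\phi\ge t]$ is left-continuous and decreases from 1 to 0. The function $\psi$ is nondecreasing, and $\psi(z)\ge t$ holds exactly when $\mathbb P[\phi\ge t]\ge G(z)$. Since $G(Z)$ is uniform on $(0,1)$, the variable $\psi(Z)$ has the same distribution as $\phi(q)$.

Next, apply (1) to the convex sets
$$K_i=\{\phi\ge\psi(z_i)\}\quad(i=0,1),\qquad K=\{\phi\ge(1-\theta)\psi(z_0)+\theta\psi(z_1)\}.$$
The required inclusion holds because $\phi$ is concave. We obtain $\psi((1-\theta)z_0+\theta z_1)\ge(1-\theta)\psi(z_0)+\theta\psi(z_1)$. So $\psi$ is concave, and hence continuous, on $I$.

For $z<a$ and $t>0$, we have $\mathbb P[\phi\ge t]\le p(x,A)\le G(a)<G(z)$. Thus $\psi(z)\le0$ for $z<a$, and $\psi(a)\le0$ by continuity. A supporting line at $a$, of slope $\sigma\ge0$, gives $\psi(z)\le\sigma(z-a)$ on $I$. Taking expectations gives $-W(A)\le-\sigma a$. Therefore
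$$\psi(Z)_+\le\sigma(Z-a)_+\le W(A)\,(Z/a-1)_+.\qquad∎$$

## B Proof of Theorem 3(c)

We first condition on a bounded number of query directions, after which all maxima are concentrated. A reduction of this kind also underlies the junta theorem of De et al. (2024). We then partition the items into ranges by their partial scores and apply Lemmas 1 and 2 within each range.

We use two standard facts for a standard Gaussian query (Boucheron et al., 2013).

- **Sudakov minoration.** A set with $W\le1$ has an $r$-net consisting of at most $N(r)=\exp(C_0/r^2)$ of its own points, where $C_0$ is an absolute constant.
- **Poincaré inequality.** An $r$-Lipschitz function of the query has variance at most $r^2$.

**Parameters.** Replace each item $x$ by $\Sigma^{1/2}x$, keeping its label, and rescale. We may then assume that $q$ is standard Gaussian and $W=1$. Fix $\lambda$ with $(1-\varepsilon)_+<\lambda<1$. It suffices to show that $k=n^{\lambda^2+o(1)}$ samples give $h_{\mathcal S}(q)-h_A(q)\le\varepsilon$ with probability at least $1-\delta$. Set
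$$\eta=\frac{\varepsilon-1+\lambda}5,\quad\delta'=\frac\delta5,\quad J=\left\lceil2+\frac1{\eta\delta'}\right\rceil,\quad r=\eta\sqrt{\frac{\delta'}{2J}},\quad R=\sqrt{\frac{N(r)}{\delta'}},\quad F=2^{N(\eta/R)}.$$
These depend only on $\varepsilon,\lambda,\delta$. Let $a=\lambda z(Fn/\delta')$, and take any $k\ge F/(\delta'G(a))$. This threshold is $n^{\lambda^2+o(1)}$.

**Splitting the query.** Let $V$ be the span of an $r$-net of $\mathcal S$, so $\dim V\le N(r)$. Write $q=u+v$ with $u\in V$ and $v\in V^\perp$, and let $\nu$ be the distribution of $v$. The variables $u$, $v$ and $A$ are independent. Every item is within $r$ of $V$, so for each nonempty $U\subseteq\mathcal S$ the function $h_U$ is $r$-Lipschitz on $V^\perp$. By Jensen's inequality, $W_\nu(U)\le W(U)\le1$.

**Ranges.** Take an $(\eta/R)$-net of $\mathcal S$, and assign each item $x$ to a nearest net point $\bar x$. Let $y=y(u)$ be a net point maximizing $u^\top y$. For $i\ge0$ define
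$$U_i(u)=\{x\in\mathcal S:\ i\eta\le u^\top y-u^\top\bar x<(i+1)\eta\}.$$
These sets partition $\mathcal S$. Each is determined by a subset of the net, so all belong to a fixed family $\mathcal U$ of at most $F$ sets.

**Good events.** Let $X=x^\star(q)$. Each of the following fails with probability at most $\delta'$.

1. $\Vert u\Vert\le R$. This is Markov's inequality for $\Vert u\Vert^2$.
2. $h_{\mathcal S}(v)-v^\top y\le1/\delta'$. Given $u$, the left side is nonnegative and has mean at most 1.
3. $|h_U(v)-W_\nu(U)|\le\eta$ for every nonempty $U$ of the form $U_i(u)$ or $A\cap U_i(u)$ with $i<J$. Given $A$ and $u$, Chebyshev's inequality bounds the failure probability by $2Jr^2/\eta^2=\delta'$.
4. $p_\nu(X,A\cap U)<G(a)$ for every $U\in\mathcal U$ containing $X$. This follows from Lemma 2 and a union bound over $\mathcal U$.
5. $v^\top x-h_{A\cap U}(v)\le(1/\lambda-1)W_\nu(A\cap U)$ for every $U\in\mathcal U$ and every item $x$ with $p_\nu(x,A\cap U)<G(a)$. Given $A$, inequality (3) for $\nu$ bounds the failure probability by $FnG(a/\lambda)=\delta'$.

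**The loss.** Suppose all five events hold. By event 1, $|u^\top(x-\bar x)|\le\eta$ for every item. Since $q^\top X\ge q^\top y$, event 2 gives
$$u^\top y-u^\top\bar X\le\eta+v^\top X-v^\top y\le\eta+1/\delta'.$$
So $X$ lies in $U=U_i(u)$ for some $i<J$. By event 4, $A\cap U$ is nonempty. Put $w=W_\nu(A\cap U)$ and $D=v^\top X-h_{A\cap U}(v)$. Events 4 and 5 give the first of the following bounds, and event 3 gives the second:
$$D\le(1/\lambda-1)\,w,\qquad D\le h_U(v)-h_{A\cap U}(v)\le1-w+2\eta.$$
Averaging them with weights $\lambda$ and $1-\lambda$ cancels $w$ and yields $D\le(1-\lambda)(1+2\eta)$.

Finally, the values $u^\top x$ for $x\in U$ differ by at most $3\eta$. Hence
$$h_{\mathcal S}(q)-h_A(q)\le D+3\eta\le1-\lambda+5\eta=\varepsilon.$$
Letting $\lambda$ decrease to $(1-\varepsilon)_+$ sufficiently slowly with $n$ completes the proof. ∎
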